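\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\tH}{\tilde{H}}
\newcommand{\hf}{\hat{f}}
\newcommand{\hh}{\hat{h}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\title{\LARGE\bf A Midpoint Proof of the Convergence Rates\\
of the Approximate Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a simpler proof of the theorem of Wu and Lu that the Approximate Method of Multipliers (AMM) solves distributed convex composite problems at a rate of $O(1/k)$. Existing proofs for the full step-size range derive two one-step estimates and use the second to control a residual left by the first. We evaluate the smooth objective at the midpoint of two consecutive iterates. No residual then appears, and a single telescoping inequality suffices. The proof also replaces a constant that diverges at the boundary of the step-size range by one that is at most $2$, and it covers the boundary itself. From the same two lemmas we recover the linear and sublinear rates of AMM under local restricted strong convexity, with the original constants or smaller ones.
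\end{abstract}

\section{Introduction}\label{sec:intro}

The problem behind this paper is
\begin{equation}\label{eq:prob}
\underset{x\in\R^d}{\operatorname{minimize}}\quad\sum_{i=1}^N\bigl(f_i(x)+h_i(x)\bigr),
\end{equation}
in which node $i$ of a network of $N\ge2$ nodes holds a smooth convex function $f_i$ and a possibly nonsmooth convex function $h_i$.

For this problem, Wu and Lu \cite{WuLu} introduced the Approximate Method of Multipliers (AMM), whose special cases include EXTRA \cite{EXTRA}, PG-EXTRA \cite{PGEXTRA}, and DIGing \cite{DIGing} on static undirected networks. Their main theorem \cite[Theorem~1]{WuLu} bounds the objective error and the consensus error of the averaged iterate by $O(1/k)$. Its parameter condition is the matrix form of the step-size condition $\tau<2/L$ for an $L$-smooth function.

Short proofs of such ergodic rates sum a one-step inequality and apply Jensen's inequality \cite{HeYuan,CP16,Xu17,LuYang}. When a smooth term is linearized, as in \cite{CP16,Xu17,LuYang}, this argument needs $\tau\le1/L$, which is half of the range. Beyond that point the one-step inequality carries a positive multiple of $\|\bx^{k+1}-\bx^k\|^2$. To sum these residuals, \cite{WuLu} analyzes the iteration a second time, through monotonicity of the subdifferential, cocoercivity of the gradient, and Young's inequality. The closest later work that we know is by Dai and Yan \cite{DaiYan}, who formulate this two-estimate scheme as a residual-to-gap transfer principle and apply it to four primal-dual methods. In both works the constant diverges at the boundary of the step-size range.

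We show that the short argument covers the whole range once the smooth function is evaluated at $(\bx^k+\bx^{k+1})/2$ instead of $\bx^{k+1}$. This halves the error term, so the proximal term absorbs it. The averaged iterate is a convex combination of these midpoints and two end points, so Jensen's inequality still applies. The differences from \cite{WuLu,DaiYan} are the following.

i) One inequality gives both the boundedness of the iterates and the rate. The second analysis of the iteration, cocoercivity, Young's inequality, and the summation of residuals all disappear.

ii) The result is stronger. With $\sigma$ playing the role of $\tau L/2$, the factor $1/(1-\sigma)$ of \cite[Theorem~1]{WuLu} becomes $2\sigma$, and $\sigma=1$ is allowed. No larger $\sigma$ is possible.

iii) The same lemmas yield the other two theorems of \cite{WuLu}, which concern general surrogate functions. No result of \cite{WuLu} is used in any proof.

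Section~\ref{sec:AMM} recalls AMM, and Section~\ref{sec:conv} proves the rates. Section~\ref{sec:example} examines their sharpness, and Section~\ref{sec:conclusion} closes the paper. The complete proof of the main theorem consists of Lemmas~\ref{lem:mid} and~\ref{lem:step} and the proof following Theorem~\ref{thm:main}.

\textbf{Notation and Definition}: For a symmetric matrix $B$, we write $\|z\|_B^2=z^TBz$, and $B^\dag$ is its pseudoinverse. Matrix norms are spectral norms, $\succeq$ is the semidefinite order, and $I$ and $\mathbf{O}$ are the identity and zero matrices. A function is $L$-smooth if its gradient is $L$-Lipschitz. The consensus subspace is $S=\{\bx=(x_1^T,\ldots,x_N^T)^T\in\R^{Nd}\mid x_1=\cdots=x_N\}$.

\section{Approximate Method of Multipliers}\label{sec:AMM}

This section fixes the setting, which is that of \cite{WuLu}. Let $H\succeq\tH\succeq\mathbf{O}$ be symmetric matrices with null space $S$, and put $K=\tH^{1/2}$. With $f(\bx)=\sum_if_i(x_i)$, $h(\bx)=\sum_ih_i(x_i)$, and $F=f+h$, problem \eqref{eq:prob} amounts to minimizing $F(\bx)$ subject to $K\bx=\mathbf{0}$. Given $\rho>0$ and arbitrary $\bx^0,\bv^0$, AMM generates
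\begin{align}
\bx^{k+1}&=\underset{\bx}{\arg\min}\;u^k(\bx)+h(\bx)+\tfrac{\rho}{2}\|\bx\|_H^2+\langle\bv^k,K\bx\rangle,\label{eq:primal}\\
\bv^{k+1}&=\bv^k+\rho K\bx^{k+1}.\label{eq:dual}
\end{align}
The next two assumptions are in force throughout.

\begin{assumption}\label{asm:prob}
Each $f_i:\R^d\to\R$ is convex and $M_i$-smooth with $M_i>0$, and each $h_i:\R^d\to\R\cup\{+\infty\}$ is convex.
\end{assumption}

\begin{assumption}\label{asm:u}
The surrogate functions $u^k$ are convex and twice continuously differentiable, and $\nabla u^k(\bx^k)=\nabla f(\bx^k)$. Uniformly in $k$, $u^k$ is smooth and $u^k+\frac{\rho}{2}\|\cdot\|_H^2$ is strongly convex.
\end{assumption}

As in \cite{WuLu}, we suppose that the minimum in \eqref{eq:primal} is attained, and we fix a primal-dual optimal pair $(\bx^\star,\bv^\star)$. That is,
\begin{equation}\label{eq:kkt}
\bx^\star\in S,\qquad g^\star:=-\nabla f(\bx^\star)-K\bv^\star\in\partial h(\bx^\star).
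\end{equation}
We write $F^\star=F(\bx^\star)$, $\Lambda=\operatorname{diag}(M_1,\ldots,M_N)\otimes I_d$, and $\bar\bx^k=\frac1k\sum_{t=1}^k\bx^t$.

\section{Convergence Analysis}\label{sec:conv}

We first subtract from $f$ and $h$ their supporting affine functions at $\bx^\star$:
\[
\hf(\bx)=f(\bx)-f(\bx^\star)-\langle\nabla f(\bx^\star),\bx-\bx^\star\rangle,\qquad
\hh(\bx)=h(\bx)-h(\bx^\star)-\langle g^\star,\bx-\bx^\star\rangle.
\]
Convexity, smoothness, and \eqref{eq:kkt} give
\begin{equation}\label{eq:shift}
0\le\hf(\bx)\le\tfrac12\|\bx-\bx^\star\|_\Lambda^2,\qquad\hh(\bx)\ge0,\qquad
F(\bx)-F^\star=\hf(\bx)+\hh(\bx)-\langle\bv^\star,K\bx\rangle.
\end{equation}
The simplification comes from the following midpoint inequality.

\begin{lemma}\label{lem:mid}
For all $\bx,\bs\in\R^{Nd}$,
\[
\hf(\bx+\bs/2)\le\langle\nabla\hf(\bx),\bx+\bs-\bx^\star\rangle+\tfrac14\|\bs\|_\Lambda^2.
\]
\end{lemma}
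\begin{proof}
Given in Appendix~\ref{app:mid}.
\end{proof}

Earlier proofs use two relatives of this inequality. One has $\hf(\bx+\bs)$ on the left but the constant $\frac12$. The other has the constant $\frac14$ but $0$ on the left, and is the familiar consequence of cocoercivity (cf.\ \cite{ZhuMarcotte,Valkonen}). Lemma~\ref{lem:mid} keeps both a function value and the constant $\frac14$. Its proof uses an auxiliary point, as does the textbook proof of cocoercivity \cite[Theorem~2.1.5]{Nesterov}. We are not aware of an earlier use of the midpoint value for ergodic rates.

To apply the lemma to AMM, set
\[
\be^k=\bx^k-\bx^\star,\qquad\bs^k=\bx^{k+1}-\bx^k,\qquad\by^k=\tfrac12(\bx^k+\bx^{k+1}),\qquad W^k=\tfrac1\rho\|\bv^k-\bv^\star\|^2.
\]
Following \cite{WuLu}, let $A^k=\int_0^1\nabla^2u^k(\bx^k+t\bs^k)\,dt$, so that $\nabla u^k(\bx^{k+1})=\nabla f(\bx^k)+A^k\bs^k$.

\begin{lemma}\label{lem:step}
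For every $k\ge0$,
\begin{equation}\label{eq:step}
2\hh(\bx^{k+1})+2\langle\nabla\hf(\bx^k)+A^k\bs^k,\be^{k+1}\rangle+\rho\|\bx^{k+1}\|_H^2\le W^k-W^{k+1}.
\end{equation}
Consequently, if $A^k\succeq\Lambda/2$, then
\begin{equation}\label{eq:key}
2\hf(\by^k)+2\hh(\bx^{k+1})\le\|\be^k\|_{A^k}^2-\|\be^{k+1}\|_{A^k}^2+W^k-W^{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:step}.
\end{proof}

\subsection{Rates under General Convexity}\label{ssec:convex}

The main theorem concerns the surrogate functions
\begin{equation}\label{eq:quad}
u^k(\bx)=\tfrac12\|\bx-\bx^k\|_A^2+\langle\nabla f(\bx^k),\bx\rangle
\end{equation}
with a fixed symmetric matrix $A$, for which $A^k=A$. Put $V^k=\|\be^k\|_A^2+W^k$, which is $\|\mathbf{z}^k-\mathbf{z}^\star\|_G^2$ in the notation of \cite{WuLu}.

\begin{theorem}\label{thm:main}
Let $u^k$ be given by \eqref{eq:quad}, where $\sigma A\succeq\Lambda/2$ for some $\sigma\in(0,1]$. Let $R=\|\bv^0-\bv^\star\|+\sqrt{\rho V^0}$. Then, for all $k\ge1$,
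\[
\|K\bar\bx^k\|\le\frac{R}{\rho k},\qquad
-\frac{\|\bv^\star\|R}{\rho k}\le F(\bar\bx^k)-F^\star\le\frac1{2k}\Bigl(\frac{\|\bv^0\|^2}{\rho}+\|\be^0\|_A^2+2\sigma V^0\Bigr).
\]
\end{theorem}

\begin{proof}
Inequality \eqref{eq:key} reads
\begin{equation}\label{eq:tele}
0\le2\hf(\by^t)+2\hh(\bx^{t+1})\le V^t-V^{t+1},
\end{equation}
so $V^t\le V^0$ for all $t$. By \eqref{eq:dual}, $\rho kK\bar\bx^k=\bv^k-\bv^0$, and this vector has norm at most $R$ because $W^k\le V^0$. This is the first bound, and the lower bound follows from it by \eqref{eq:shift}. The same identity gives
\[
-2k\langle\bv^\star,K\bar\bx^k\rangle=W^k-W^0+(\|\bv^0\|^2-\|\bv^k\|^2)/\rho.
\]
Now write the average in two ways:
\[
2k\bar\bx^k=\bx^1+\bx^k+2\sum_{t=1}^{k-1}\by^t=2\sum_{t=0}^{k-1}\bx^{t+1}.
\]
In the identity in \eqref{eq:shift}, apply Jensen's inequality to $\hf$ with the first expression and to $\hh$ with the second. As $\hf(\by^0)\ge0$, we get
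\begin{equation}\label{eq:jensen}
2k\bigl(F(\bar\bx^k)-F^\star\bigr)\le\hf(\bx^1)+\hf(\bx^k)+\sum_{t=0}^{k-1}\bigl(2\hf(\by^t)+2\hh(\bx^{t+1})\bigr)+W^k-W^0+\frac{\|\bv^0\|^2}{\rho}.
\end{equation}
By \eqref{eq:tele}, the sum is at most $\|\be^0\|_A^2+W^0-W^k$. Each of the two end terms satisfies $\hf(\bx^t)\le\frac12\|\be^t\|_\Lambda^2\le\sigma V^t\le\sigma V^0$.
\end{proof}

The statement of \cite[Theorem~1]{WuLu} assumes $A\succ\Lambda/2$, takes the least admissible $\sigma$, which then lies in $(0,1)$, and has $V^0/(1-\sigma)$ in place of $2\sigma V^0$. It is otherwise identical. Since $2\sigma(1-\sigma)\le\frac12$, Theorem~\ref{thm:main} implies it.

The residual method keeps two advantages outside that statement. It can dispense with the last term when $\sigma\le\frac12$, and in \cite{DaiYan} it bounds the primal-dual gap at arbitrary test points, whereas our argument is centered at $\bx^\star$.

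\subsection{Rates under Local Restricted Strong Convexity}\label{ssec:strong}

We now allow all the surrogate functions of Assumption~\ref{asm:u}, under the further hypotheses of \cite[Theorems~2 and~3]{WuLu}. Let $x^\star\in\R^d$ be the common block of $\bx^\star$.

\begin{assumption}\label{asm:rsc}
For each compact convex set $C\ni x^\star$, there is $m_C>0$ such that $\sum_i\langle\nabla f_i(x)-\nabla f_i(x^\star),x-x^\star\rangle\ge m_C\|x-x^\star\|^2$ on $C$.
\end{assumption}

Fix symmetric matrices with $\mathbf{O}\preceq A_\ell\preceq\nabla^2u^k(\bx)\preceq A_u$ for all $k$ and $\bx$, and define
\[
A=\tfrac12(A_\ell+A_u),\qquad\Delta=\|A_u-A_\ell\|,\qquad c^k=\|\be^k\|_A^2+W^k+\rho\|\bx^k\|_{\tH}^2.
\]
In \cite{WuLu}, $A$ is called $A_a$ and $c^0$ equals $d_0^2/\rho$. Let $\lambda$ be the least positive eigenvalue of $\tH$. By Assumption~\ref{asm:u}, $A\succeq A_u/2$ is positive definite on $S$, so the set $\mathcal{C}=\{\bx\mid\|\bx-\bx^\star\|_{A+\rho\tH}^2\le c^0\}$ is bounded. The next fact is due to \cite[Lemma~1]{WuQuLu}; we include a proof for completeness.

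\begin{proposition}\label{prop:rsc}
Under Assumption~\ref{asm:rsc}, there is $m_\rho>0$ such that
\begin{equation}\label{eq:rsc}
\langle\nabla\hf(\bx),\bx-\bx^\star\rangle+\tfrac\rho2\|\bx\|_{\tH}^2\ge m_\rho\|\bx-\bx^\star\|^2\qquad\forall\bx\in\mathcal{C}.
\end{equation}
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:rsc}.
\end{proof}

Fix any $m_\rho>0$ satisfying \eqref{eq:rsc}. The parameter condition of \cite{WuLu} is $A\succ(\frac{\Delta^2}{8\eta m_\rho}+\Delta)I+\frac{\Lambda}{2(1-\eta)}$ for some $\eta\in(0,1)$. It provides $\beta>0$ and $\sigma\in(0,1)$ with
\begin{equation}\label{eq:param}
\mu:=2\eta m_\rho-\beta\Delta>0,\qquad\sigma A\succeq\Bigl(1+\frac1{4\beta}\Bigr)\Delta I+\frac{\Lambda}{2(1-\eta)}.
\end{equation}
Indeed, take $\beta$ slightly below $2\eta m_\rho/\Delta$ (any $\beta$ if $\Delta=0$) and $\sigma$ close to $1$. Below, $\eta,\sigma\in(0,1)$ and $\beta>0$ are any numbers satisfying \eqref{eq:param}. Put $E^k=A_u-A^k$, so that $\mathbf{O}\preceq E^k\preceq\Delta I$.

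\begin{lemma}\label{lem:descent}
Under \eqref{eq:rsc} and \eqref{eq:param}, for every $k\ge0$,
\begin{equation}\label{eq:descent}
c^k-c^{k+1}\ge\mu\|\be^k\|^2+\rho(1-\eta)\|\bx^k\|_{\tH}^2+\rho\|\bx^{k+1}\|_{H-\tH}^2+\|\bs^k\|_{(1-\sigma)A+\Delta I-E^k}^2\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:descent}.
\end{proof}

For smooth problems, the right-hand side of \eqref{eq:descent} dominates a multiple of $c^k$. This gives \cite[Theorem~2]{WuLu} with its explicit rate. As there, $\bv^\star$ is chosen so that $\bv^\star-\bv^0\in S^\perp$, which is possible because adding a vector of $S$ to $\bv^\star$ preserves \eqref{eq:kkt}.

\begin{theorem}\label{thm:linear}
Assume \eqref{eq:rsc}, \eqref{eq:param}, $h\equiv0$, and $\bv^\star-\bv^0\in S^\perp$. Take any $\theta_1,\theta_2>0$ and $\bar\lambda\ge\|H\|$. Put $\kappa_1=(1+\theta_1)(1+\theta_2)$, $\kappa_2=1+1/\theta_1$, $\kappa_3=(1+\theta_1)(1+1/\theta_2)$, and
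\begin{align*}
B_1(\delta)&=\mu I-\delta A-\delta\kappa_1\Lambda^2/(\rho\lambda),\\
B_2(\delta)&=\rho(1-\delta-\eta)\tH-\rho\delta\kappa_2H\tH^\dag H,\\
B_3(\delta)&=(1-\sigma)A-2\delta\kappa_3\bigl(A_u^2/(\rho\lambda)+\rho\bar\lambda H^{1/2}\tH^\dag H^{1/2}\bigr).
\end{align*}
Then $\tilde\delta=\max\{\delta\mid B_i(\delta)\succeq\mathbf{O},\ i=1,2,3\}$ lies in $(0,1)$, and $c^{k+1}\le(1-\tilde\delta)c^k$ for all $k\ge0$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:linear}.
\end{proof}

For general $h$, the midpoint argument applies again.

\begin{theorem}\label{thm:nonsmooth}
Assume \eqref{eq:rsc} and \eqref{eq:param}, and let $R'=\|\bv^0-\bv^\star\|+\sqrt{\rho c^0}$. Then, for all $k\ge1$, $\|K\bar\bx^k\|\le R'/(\rho k)$ and
\[
-\frac{\|\bv^\star\|R'}{\rho k}\le F(\bar\bx^k)-F^\star\le\frac1k\Bigl(c^0\Bigl(\frac{\Delta}{2\mu}+\sigma(1-\eta)\Bigr)+\frac{\|\be^0\|_{A_u}^2}{2}+\frac{\|\bv^0\|^2}{2\rho}\Bigr).
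\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:nonsmooth}.
\end{proof}

This is \cite[Theorem~3]{WuLu} with $(1-\eta)/(1-\sigma)$ lowered to $\sigma(1-\eta)$.

\begin{rem}
The quantity $c^k$, the induction in Lemma~\ref{lem:descent}, and the three-term splitting behind Theorem~\ref{thm:linear} follow \cite{WuLu}, and we claim no new method for the linear rate. We do avoid two comparisons made there, $(A^k)^2\preceq A_u^2$ and $H\tH^\dag H\preceq\bar\lambda H^{1/2}\tH^\dag H^{1/2}$, which can fail for noncommuting matrices. The first can fail because squaring does not preserve the semidefinite order. The second fails for $\bar\lambda=4$ if, on $S^\perp$, $H=\operatorname{diag}(4,1)$ and $\tH^\dag=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. The terms in $H-\tH$ and $\Delta I-E^k$ are kept in \eqref{eq:descent} in order to reach the stated rate without these comparisons.
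\end{rem}

\section{An Example}\label{sec:example}

This section shows that the range of $\sigma$ in Theorem~\ref{thm:main} is exact, and that the factor $1/(1-\sigma)$ is inherent in the earlier route.

Take $d=1$, $f_i(x)=x^2/2$, $M_i=1$, $h_i\equiv0$, and \eqref{eq:quad} with $A=I/(2\sigma)$. Let $\bv^0=\bv^\star=\mathbf{0}$ and $\bx^0\in S\setminus\{\mathbf{0}\}$. Then $\bx^\star=\mathbf{0}$, $\bv^k=\mathbf{0}$, and $\bx^k=(1-2\sigma)^k\bx^0$. If $\sigma>1$, then $F(\bar\bx^k)\to\infty$. If $\sigma<1$, then
\[
\sum_{t=1}^\infty\bigl(F(\bx^t)-F^\star\bigr)=\frac{(1-2\sigma)^2}{4(1-\sigma)}\,V^0.
\]
Hence any proof that passes through $\frac1k\sum_{t=1}^kF(\bx^t)$ incurs a constant of order $1/(1-\sigma)$ as $\sigma\to1$. At $\sigma=1$ such a proof gives no convergence, since $F(\bx^t)=F(\bx^0)$ for all $t$. In that case every midpoint $\by^t$ equals $\bx^\star$.

\section{Conclusion}\label{sec:conclusion}

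Evaluating the smooth objective at midpoints reduces the $O(1/k)$ theorem for AMM to one telescoping inequality and Jensen's inequality. The resulting bound holds on the closed step-size range, with a constant that stays bounded at its boundary. The same two lemmas also give the rates under local restricted strong convexity.

\appendix

\subsection{Proof of Lemma~\ref{lem:mid}}\label{app:mid}

Use smoothness at the point $\bx+\bs/2$, and use convexity and \eqref{eq:shift} at the point $\bx^\star-\bs/2$:
\begin{align*}
\hf(\bx+\bs/2)&\le\hf(\bx)+\langle\nabla\hf(\bx),\bs/2\rangle+\tfrac18\|\bs\|_\Lambda^2,\\
\hf(\bx)+\langle\nabla\hf(\bx),\bx^\star-\bs/2-\bx\rangle&\le\hf(\bx^\star-\bs/2)\le\tfrac18\|\bs\|_\Lambda^2.
\end{align*}
The sum of the two lines is the claim.

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Subtracting $g^\star$ from the optimality condition of \eqref{eq:primal} gives
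\begin{equation}\label{eq:opt}
-\nabla\hf(\bx^k)-A^k\bs^k-\rho H\bx^{k+1}-K(\bv^k-\bv^\star)\in\partial\hh(\bx^{k+1}).
\end{equation}
Since $\hh(\bx^\star)=0$ and $H\bx^\star=K\bx^\star=\mathbf{0}$, the subgradient inequality tested at $\bx^\star$ is
\[
\hh(\bx^{k+1})+\langle\nabla\hf(\bx^k)+A^k\bs^k,\be^{k+1}\rangle+\rho\|\bx^{k+1}\|_H^2\le-\langle\bv^k-\bv^\star,K\bx^{k+1}\rangle.
\]
By \eqref{eq:dual}, twice the right-hand side equals $W^k-W^{k+1}+\rho\|\bx^{k+1}\|_{\tH}^2$. As $\tH\preceq H$, this proves \eqref{eq:step}. If $A^k\succeq\Lambda/2$, then Lemma~\ref{lem:mid} and the expansion of a square give
\begin{align*}
2\langle\nabla\hf(\bx^k),\be^{k+1}\rangle&\ge2\hf(\by^k)-\|\bs^k\|_{A^k}^2,\\
2\langle A^k\bs^k,\be^{k+1}\rangle&=\|\be^{k+1}\|_{A^k}^2-\|\be^k\|_{A^k}^2+\|\bs^k\|_{A^k}^2.
\end{align*}
Inserting both into \eqref{eq:step} proves \eqref{eq:key}.

\subsection{Proof of Proposition~\ref{prop:rsc}}\label{app:rsc}

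For $\bx\in\mathcal{C}$, write $\bx-\bx^\star=\mathbf{w}+\mathbf{p}$ with $\mathbf{w}\in S$ and $\mathbf{p}\in S^\perp$. Let $C$ be the closed ball about $x^\star$ of radius $\sup_{\bx\in\mathcal{C}}\|\bx-\bx^\star\|$. Integrating Assumption~\ref{asm:rsc} along a segment gives $\hf(\bx^\star+\mathbf{w}/2)\ge m_C\|\mathbf{w}\|^2/(8N)$. By convexity and \eqref{eq:shift},
\[
\hf(\bx)\ge2\hf(\bx^\star+\mathbf{w}/2)-\hf(\bx^\star-\mathbf{p})\ge\frac{m_C}{4N}\|\mathbf{w}\|^2-\frac{\|\Lambda\|}{2}\|\mathbf{p}\|^2.
\]
Choose $\theta\in(0,1]$ with $\theta\|\Lambda\|\le\rho\lambda/2$. We have $\langle\nabla\hf(\bx),\bx-\bx^\star\rangle\ge\hf(\bx)\ge\theta\hf(\bx)$ and $\|\bx\|_{\tH}^2\ge\lambda\|\mathbf{p}\|^2$. Hence \eqref{eq:rsc} holds with $m_\rho=\min\{\theta m_C/(4N),\rho\lambda/4\}$.

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

By induction we may assume $c^k\le c^0$, so that $\bx^k\in\mathcal{C}$. Apply Lemma~\ref{lem:mid} with $\bx=\bx^k$ and $\bs=\bs^k/(1-\eta)$, discard its nonnegative left-hand side, and multiply by $2(1-\eta)$. Together with \eqref{eq:rsc}, this gives
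\[
2\langle\nabla\hf(\bx^k),\be^{k+1}\rangle+\frac{\|\bs^k\|_\Lambda^2}{2(1-\eta)}\ge2\eta\langle\nabla\hf(\bx^k),\be^k\rangle\ge2\eta m_\rho\|\be^k\|^2-\eta\rho\|\bx^k\|_{\tH}^2.
\]
From $A_\ell\preceq A^k\preceq A_u$ we get $2A^k-A\succeq A-E^k$ and $\|A^k-A\|\le\Delta/2$. Therefore
\begin{align*}
2\langle A^k\bs^k,\be^{k+1}\rangle&=\|\be^{k+1}\|_A^2-\|\be^k\|_A^2+\|\bs^k\|_{2A^k-A}^2+2\langle(A^k-A)\bs^k,\be^k\rangle\\
&\ge\|\be^{k+1}\|_A^2-\|\be^k\|_A^2+\|\bs^k\|_{A-E^k}^2-\frac{\Delta}{4\beta}\|\bs^k\|^2-\beta\Delta\|\be^k\|^2.
\end{align*}
Insert both estimates into \eqref{eq:step} and drop $\hh\ge0$. Since $A-\frac{\Delta}{4\beta}I-\frac{\Lambda}{2(1-\eta)}\succeq(1-\sigma)A+\Delta I$ by \eqref{eq:param}, we obtain \eqref{eq:descent}. In particular $c^{k+1}\le c^0$, which continues the induction.

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

The matrices $B_1(0)$ and $B_3(0)$ are positive definite, $B_2(0)$ is positive definite on $S^\perp$, and $B_2(\delta)$ vanishes on $S$. Thus the closed set of admissible $\delta$ contains a positive number. It is bounded above by $1-\eta$ because of $B_2$, so $\delta:=\tilde\delta\in(0,1)$.

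Put $J=H-\tH$. By \eqref{eq:dual}, $\bv^k-\bv^\star\in S^\perp$. Since $\hh\equiv0$, \eqref{eq:opt} gives $\bv^\star-\bv^k=r_1+r_2+r_3$, where
\[
r_1=K^\dag\nabla\hf(\bx^k),\qquad r_2=\rho K^\dag(\tH\bx^k+J\bx^{k+1}),\qquad r_3=K^\dag A^k\bs^k+\rho K\bs^k.
\]
As $\sum_i1/\kappa_i=1$, the Cauchy--Schwarz inequality gives $\delta W^k\le T_1+T_2+T_3$ with $T_i=\delta\kappa_i\|r_i\|^2/\rho$. We bound each $T_i$ using $B_i(\delta)\succeq\mathbf{O}$.

First, $\|r_1\|^2\le\|\be^k\|_{\Lambda^2}^2/\lambda$, so
\[
T_1\le\mu\|\be^k\|^2-\delta\|\be^k\|_A^2.
\]

Second, the block matrix $K^\dag[\,K\ \ J^{1/2}\,]$ has squared norm $\omega=\|K^\dag HK^\dag\|\ge1$, and it maps $(K\bx^k,J^{1/2}\bx^{k+1})$ to $r_2/\rho$. From $K^\dag B_2(\delta)K^\dag\succeq\mathbf{O}$ we get $\delta\kappa_2\omega\le\delta\kappa_2\omega^2\le1-\eta-\delta$. Hence
\[
T_2\le\rho(1-\eta-\delta)\|\bx^k\|_{\tH}^2+\rho\|\bx^{k+1}\|_J^2.
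\]

Third, let $\epsilon=2\delta\kappa_3/(\rho\lambda)$ and $X=\epsilon A^k$. From $B_3(\delta)\succeq\mathbf{O}$ we get $\epsilon A_u^2\preceq A\preceq A_u$, so $\mathbf{O}\preceq X\preceq\epsilon A_u\preceq I$. Expanding $A_u^2=(A^k+E^k)^2$ then gives
\[
\epsilon(A^k)^2-\epsilon A_u^2+E^k\preceq E^k-XE^k-E^kX\preceq(I-X)E^k(I-X)\preceq\Delta I.
\]
Also $H^\dag\preceq\tH^\dag$, because $H\succeq\tH$ and the two have the same null space. So $\tH\preceq\bar\lambda H^{1/2}H^\dag H^{1/2}\preceq\bar\lambda H^{1/2}\tH^\dag H^{1/2}$. These two comparisons and $B_3(\delta)\succeq\mathbf{O}$ give
\[
T_3\le\epsilon\|A^k\bs^k\|^2+2\delta\kappa_3\rho\|\bs^k\|_{\tH}^2\le\|\bs^k\|_{(1-\sigma)A+\Delta I-E^k}^2.
\]

Adding the three bounds and using \eqref{eq:descent}, we find $\delta W^k\le c^k-c^{k+1}-\delta\|\be^k\|_A^2-\delta\rho\|\bx^k\|_{\tH}^2$. This is $c^{k+1}\le(1-\delta)c^k$.

\subsection{Proof of Theorem~\ref{thm:nonsmooth}}\label{app:nonsmooth}

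Lemma~\ref{lem:descent} gives $c^t\le c^0$ and $\sum_t\|\be^t\|^2\le c^0/\mu$. Since $W^k\le c^0$, the consensus bound and the lower bound follow as in Theorem~\ref{thm:main}.

The derivation of \eqref{eq:jensen} did not use \eqref{eq:quad}, so \eqref{eq:jensen} holds here. By \eqref{eq:param}, $A^t\succeq A-\frac\Delta2I\succeq\Lambda/2$. Hence \eqref{eq:key} bounds the sum in \eqref{eq:jensen} by
\[
\sum_{t=0}^{k-1}\bigl(\|\be^t\|_{A_u}^2-\|\be^{t+1}\|_{A_\ell}^2\bigr)+W^0-W^k\le\|\be^0\|_{A_u}^2+\frac{\Delta c^0}{\mu}+W^0-W^k.
\]
Again by \eqref{eq:param}, each end term satisfies $\hf(\bx^t)\le\frac12\|\be^t\|_\Lambda^2\le\sigma(1-\eta)c^0$. Dividing \eqref{eq:jensen} by $2k$ gives the upper bound.

\end{document}
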